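# Strong convergence of deterministic first-order methods for variational inequalities requires reflexivity and, in infinite dimensions, an anchor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strong convergence theorems for extragradient-type methods usually assume a reflexive space and use a Halpern, viscosity or hybrid projection step. We show that reflexivity and some form of anchoring are necessary. We consider deterministic black-box first-order methods that must converge on every solvable unconstrained problem whose operator is the 1-Lipschitz gradient of a convex function. A strongly convergent method exists if and only if the Banach space is reflexive. In a nonreflexive space, even weak convergence is impossible. In every infinite-dimensional space, a strongly convergent method must, on some problem, keep forever the ability to undo a fixed positive amount of its past motion. Consequently, no deterministic rule for nonnegative step sizes, combined with either forward or backward inertia, can replace the Halpern step of the two-parameter Bregman subgradient extragradient method. The condition is sharp for strongly convex Bregman functions whose gradient is uniformly continuous on bounded sets: any prescribed positive amount suffices.

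**Keywords** Banach space · Bregman distance · Strong convergence · Subgradient extragradient method · Resisting oracle · Variational inequality

**Mathematics Subject Classification** 47H05 · 47J25 · 46B10 · 65K15 · 90C25

## 1 Introduction

Let $\mathscr B$ be a real Banach space, let $\mathcal C\subset\mathscr B$ be nonempty, closed and convex, and let $\mathscr F:\mathscr B\to\mathscr B^*$. The variational inequality problem asks for $p\in\mathcal C$ with

$$\langle\mathscr Fp,q-p\rangle\ge0,\quad\forall q\in\mathcal C.\tag{1}$$

We study what an algorithm must do in order to converge in norm to a solution.

For monotone Lipschitz operators in Hilbert spaces, the extragradient method of Korpelevich (1976) and the subgradient extragradient method of Censor et al. (2011) converge weakly. Kraikaew and Saejung (2014) obtained strong convergence by adding the step of Halpern (1967), which pulls each iterate towards a fixed anchor. Wu et al. (2023) proposed the following version in reflexive spaces, where $f$ is a Bregman function and $T_i$ is a half-space containing $\mathcal C$:

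$$\begin{cases}
x_i=\nabla f^*\big((1-\theta_i)\nabla f(w_i)+\theta_i\nabla f(w_{i-1})\big),\\
t_i=Proj^f_{\mathcal C}\,\nabla f^*\big(\nabla f(x_i)-\tau\mathscr Fx_i\big),\\
s_i=Proj^f_{T_i}\,\nabla f^*\big(\nabla f(x_i)-\xi\mathscr Ft_i\big),\\
w_{i+1}=\nabla f^*\big(\alpha_i\nabla f(w_1)+(1-\alpha_i)\nabla f(s_i)\big).
\end{cases}\tag{WXL}$$

This scheme combines two step sizes $\tau$ and $\xi$, a backward inertial term, a Bregman distance, and an anchor with $\sum\alpha_i=\infty$. The first three devices are meant to improve performance, while the last gives strong convergence. Could a sufficiently good choice of the first three make the anchor unnecessary? Could another method dispense with reflexivity?

The classical counterexamples concern particular processes in Hilbert space. Norm convergence can fail for averaged nonexpansive maps (Genel and Lindenstrauss 1975), the subgradient flow (Baillon 1978), the proximal point method (Güler 1991) and alternating projections (Hundal 2004). See also Bauschke et al. (2004). These examples do not exclude methods that adapt their parameters to the problem.

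Parameter choices can have substantial effects. On biaffine problems, Wu et al. (2026) show that two different step-size sequences nearly reproduce the residual rate of anchored methods. Adaptive two-parameter rules are studied by Yoon et al. (2026). The lower bound of Ma and Chen (2026) limits step-size tuning for gradient descent, but it concerns rates and predetermined schedules.

We answer both questions negatively for deterministic black-box methods. The negative results already hold when $\mathcal C=\mathscr B$ and $\mathscr F$ is the 1-Lipschitz gradient of a convex function that has a minimizer.

- We define the *retraction radius* $R_k$ of a method. It measures how far the later iterates can still depart, in the dual space, from the current iterate minus a nonnegative combination of operator values. In every infinite-dimensional Banach space, every strongly convergent method has $\liminf R_k>0$ on some problem (Theorem 1).
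- In a nonreflexive space, no such black-box method converges even weakly to a solution on all these problems (Theorem 2).
- A strongly convergent method exists in every reflexive space. If $f$ is strongly convex and $\nabla f$ is uniformly continuous on bounded sets, one can arrange $R_k\le\varepsilon$ for any given $\varepsilon>0$ (Theorem 3).

Theorems 1 and 2 are the main contributions. They use the resisting oracle of Nemirovski and Yudin (1983), with a locally smoothed maximum in the spirit of Guzmán and Nemirovski (2015). The slowly turning half-spaces in Theorem 1 adapt the geometric idea of Genel and Lindenstrauss and of Hundal. The diagonal argument in Theorem 2 resembles arguments about choosing a point of a closed set from negative information (Brattka et al. 2012).

The algorithm in Theorem 3 is a known type of outer approximation; see Haugazeau (1968), Solodov and Svaiter (2000), Bauschke and Combettes (2003) and Takahashi et al. (2008). We add a rule for moving its anchor in order to show that Theorem 1 is sharp.

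## 2 Preliminaries

For a convex Gâteaux differentiable function $f:\mathscr B\to\mathbb R$, the Bregman distance is

$$\mathcal D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge0.$$

It satisfies

$$\mathcal D_f(z,x)-\mathcal D_f(z+d,x)=f(z)-f(z+d)+\langle\nabla f(x),d\rangle.\tag{2}$$

We call $f$ *strongly coercive* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

We repeatedly use the following fact from linear algebra. If $N\subset\mathscr B^*$ is finite and $a\notin\operatorname{span}N$, then some vector $w$ annihilated by $N$ satisfies $\langle a,w\rangle=1$. We also need four known results.

**Lemma 1** (Phelps 1993) *If $f$ is convex, continuous and Gâteaux differentiable, then $\nabla f$ is locally bounded and norm-to-weak$^*$ continuous. In particular, $\mathcal D_f$ is jointly norm continuous.*

**Lemma 2** (Butnariu and Iusem 2000) *Suppose in addition that $\mathscr B$ is reflexive and that $f$ is strictly convex and strongly coercive. Then $\mathcal D_f(\cdot,u)$ has a unique minimizer $u'=Proj^f_{\mathcal C}(u)$ on every nonempty closed convex set $\mathcal C$. The functional $\nabla f(u)-\nabla f(u')$ belongs to the normal cone of $\mathcal C$ at $u'$, and*

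$$\mathcal D_f(p,u')+\mathcal D_f(u',u)\le\mathcal D_f(p,u),\quad\forall p\in\mathcal C.$$

**Lemma 3** (Troyanski 1971; Deville et al. 1993) *Every reflexive Banach space has an equivalent norm that is locally uniformly convex and Fréchet differentiable away from zero.*

**Lemma 4** (James 1964) *If a Banach space $Y$ is not reflexive, there are bounded sequences $(y_n)\subset Y$ and $(g_j)\subset Y^*$ such that $\langle g_j,y_n\rangle=1$ for $j\le n$ and $\langle g_j,y_n\rangle=0$ for $j>n$.*

Next we specify the problems and the methods. Let $\Phi$ be the class of convex Fréchet differentiable functions $\varphi:\mathscr B\to\mathbb R$ that attain the minimum value $0$ and whose gradient is 1-Lipschitz and sequentially weak-to-norm continuous. Write $\mathcal S(\varphi)$ for the set of minimizers. It is the solution set of (1) for $\mathcal C=\mathscr B$ and $\mathscr F=\nabla\varphi$. These operators satisfy all the operator assumptions of Wu et al. (2023).

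**Definition 1** A *query* is a map $Q:\Phi\to\mathscr B$ with the following properties, where all functions belong to $\Phi$.

(Q1) If $\psi$ and $\varphi$ have the same value and gradient at $Q(\varphi)$, then $Q(\psi)=Q(\varphi)$.

(Q2) If $\nabla\varphi_n\to\nabla\varphi$ uniformly on bounded sets, then $Q(\varphi_n)\to Q(\varphi)$.

The *answer* to $Q$ is $(y,\varphi(y),\nabla\varphi(y))$, where $y=Q(\varphi)$.

Constant maps are queries, so a method may evaluate $\varphi$ and $\nabla\varphi$ at any point. The additional generality admits exact resolvents (Example 3).

**Definition 2** A *method* is a deterministic rule which, given its history of answers and outputs, either asks a query or outputs a point. Its outputs are denoted by $x_0,x_1,\dots$. It is *strongly convergent* if, for every $\varphi\in\Phi$, it outputs an infinite sequence converging in norm to a point of $\mathcal S(\varphi)$. *Weakly convergent* methods are defined in the same way.

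A method that stops is understood to repeat its last output. We impose no restriction on storage or computation, and the rule need not be continuous.

**Definition 3** Fix a method and a function $f$. Let $K_n(\varphi)$ be the convex cone, containing zero, generated by the gradients received before $x_n$ is output. The *retraction radius* is

$$R_k(\varphi)=\sup_{\psi}\ \sup_{n\ge k}\ \operatorname{dist}\Big(\nabla f(x_n(\psi)),\ \nabla f(x_k)-K_n(\psi)\Big)\in[0,\infty].\tag{3}$$

Here $\psi$ ranges over the members of $\Phi$ that give the same answers as $\varphi$ until $x_k$ is output.

The number $R_k$ depends only on the history up to $x_k$. If a method only subtracts nonnegative multiples of gradients from $\nabla f(x_k)$, then $R_k=0$. If it may also return towards an anchor $u$ from which $x_k$ was reached, the natural bound is $R_k\le\|\nabla f(x_k)-\nabla f(u)\|$. When we say that a method needs an anchor, we mean that $\liminf R_k>0$ on some problem.

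## 3 Main results

We use the following conditions on $f:\mathscr B\to\mathbb R$.

(C1) $f$ is convex, continuous, Gâteaux differentiable and strongly coercive.

(C2) $f$ is strictly convex, and $y_n\rightharpoonup y$ together with $f(y_n)\to f(y)$ implies $y_n\to y$.

(C3) $\mathcal D_f(y,x)\ge\frac\beta2\|y-x\|^2$ for some $\beta>0$ and all $x,y$, and $\nabla f$ is uniformly continuous on bounded sets.

Condition (C3) implies (C2). Theorem 1 requires only (C1), and Theorem 2 involves no Bregman function.

We first turn a system of linear inequalities into a smooth function that reveals the inequalities one at a time. A *gate* is a nonconstant continuous affine function $\ell(x)=\langle a,x\rangle+b$. Its *normal* is $a$, and a point $x$ *satisfies* it if $\ell(x)\le0$.

Let $(\ell_j)$ be a finite or infinite sequence of gates, with weights $0<c_j\le2^{-j}$. Put

$$\varphi(x)=\max\Big\{\sum_j\big(c_j\lambda_j\ell_j(x)-2^{j-1}c_j^2\lambda_j^2\big):\ \lambda_j\ge0,\ \sum_j\lambda_j\le1\Big\}.\tag{4}$$

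Before a gate is inserted in (4), it is multiplied by a positive number so that $\|a_j\|+|b_j|\le1$. We write $\varphi_m$ for the function formed from the first $m$ gates, and $\varphi_0=0$.

**Lemma 5** *Suppose that some point satisfies all the gates.*

1. *We have $\varphi\in\Phi$, and $\mathcal S(\varphi)$ is the set of points satisfying all the gates. Every gradient of $\varphi$ is a nonnegative combination of the normals.*
2. *Let $\kappa=c_m\ell_m(y)-2^mc_m^2>0$. If $c_j\ell_j(y)\le\kappa$ for all $j>m$, then $\varphi$ and $\varphi_m$ have the same value and gradient at $y$.*
3. *If $c_m\to0$ with the other data fixed, then $\nabla\varphi_m\to\nabla\varphi_{m-1}$ uniformly on bounded sets.*

*Proof* 1. The feasible set in (4) is compact in the product topology. The objective is continuous on it, because the series converges uniformly, and it is strictly concave. Hence there is a unique maximizer $\lambda(x)$. Set $\mu_j(x)=c_j\lambda_j(x)$ and $G(x)=\sum_j\mu_j(x)a_j$. Then $G(x)\in\partial\varphi(x)$.

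Let $\delta_j=\mu_j(x)-\mu_j(x')$. Adding the optimality conditions at $x$ and $x'$ and using the Cauchy–Schwarz inequality, we obtain

$$\|G(x)-G(x')\|^2\le\Big(\sum_j|\delta_j|\Big)^2\le\sum_j2^j\delta_j^2\le\sum_j\delta_j\langle a_j,x-x'\rangle.\tag{5}$$

The last term is at most $\|x-x'\|\sum_j|\delta_j|$. Thus $G$ is 1-Lipschitz, so $\varphi$ is Fréchet differentiable with $\nabla\varphi=G$.

The last term of (5) is also at most $\sum_j2^{-j}|\langle a_j,x-x'\rangle|$. Dominated convergence gives sequential weak-to-norm continuity. Finally, $\varphi\ge0$, and $\varphi(x)>0$ exactly when $\ell_j(x)>0$ for some $j$.

2. At $y$, the derivative of the objective with respect to $\lambda_m$ is at least $\kappa$. If $j>m$ and $\lambda_j>0$, the derivative with respect to $\lambda_j$ is less than $\kappa$. Moving a little mass from $j$ to $m$ would then increase the objective. Hence $\lambda_j(y)=0$ for all $j>m$.

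3. The function $\rho=\varphi_m-\varphi_{m-1}$ has a 2-Lipschitz gradient and satisfies $0\le\rho(x)\le c_m(1+\|x\|)$. Therefore

$$s\|\nabla\rho(x)\|\le c_m(2+\|x\|)+s^2,\qquad 0<s\le1.$$

Take $s=\sqrt{c_m}$. □

**Lemma 6** *Suppose that $z$ satisfies $\ell_1,\dots,\ell_{m-1}$, and let $N\subset\mathscr B^*$ be a finite set containing their normals. Let $E$ be a closed subspace of infinite codimension, let $Q$ be a query, and let $\delta>0$. Then there exist a vector $w$ and a gate $\ell_m=\langle a,\cdot-z-w\rangle$ such that:*

1. *$\|w\|<\delta$, the set $N$ annihilates $w$, and $a$ vanishes on $E$;*
2. *$\ell_m(Q(\varphi_m))>2^mc_m$ for all sufficiently small $c_m$.*

*Proof* Put $y^0=Q(\varphi_{m-1})$. The annihilator of $E+\mathbb R(y^0-z)$ is infinite-dimensional, so it contains some $a\notin\operatorname{span}N$. Choose $w$ annihilated by $N$, with $\|w\|<\delta$ and $\langle a,w\rangle<0$.

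The point $z+w$ satisfies all $m$ gates, so $\varphi_m\in\Phi$. Also $\ell_m(y^0)=-\langle a,w\rangle>0$. By Lemma 5(3) and (Q2), $Q(\varphi_m)\to y^0$ as $c_m\to0$. This gives the second assertion. □

**Remark 1** In the next two proofs we run a method while building a list of gates. Each query is answered by appending the gate of Lemma 6 and giving the answer for $\varphi_m$.

Whenever any gate is appended, we take its weight so small that the hypothesis of Lemma 5(2) remains true for each of the finitely many queries already answered. By (Q1), no earlier answer changes. Thus, as long as the gates have a common feasible point, the current function reproduces the whole history. If all the gates ever appended have a common feasible point, the constructed run is the actual run of the method on the function $\varphi\in\Phi$ given by (4).

**Theorem 1** *Let $\mathscr B$ be infinite-dimensional and let $f$ satisfy (C1). For every strongly convergent method there is $\varphi\in\Phi$ such that*

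$$\liminf_{k\to\infty}R_k(\varphi)>0.$$

*Proof* We maintain a point $z$ at which all existing gates vanish. Initially $z=0$. The point $z$ will only move along vectors annihilated by all existing normals. The aim is to keep the outputs away from $z$ while excluding every other possible limit.

**Step 1. A certificate of distance from $z$.** At the first output $x_k$ with $R_k<\infty$, choose $w\ne0$ annihilated by all existing normals. Replace $z$ by $z+sw$, and put $d=-sw$ and $r=k$. Define

$$h=f(z)-f(z+d)+\langle\nabla f(x_r),d\rangle-R_r\|d\|.\tag{6}$$

By strong coercivity, we can choose $s$ so large that $h\ge4$.

From now on, $h$ denotes (6) evaluated at the current $z$, $d$ and $r$. We shall maintain

$$\langle a,d\rangle\le0\quad\text{for every existing normal }a.\tag{7}$$

Suppose that $x_n$ is output with $n>r$. Every gradient received so far is a nonnegative combination of existing normals. By (3), (7) and Remark 1,

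$$\langle\nabla f(x_n),d\rangle\ge\langle\nabla f(x_r),d\rangle-R_r\|d\|.$$

Together with (2), this gives

$$\mathcal D_f(z,x_n)\ge h.\tag{8}$$

**Step 2. Response to outputs.** After Step 1 the construction proceeds in stages $i=1,2,\dots$.

If $x_k$ is output and no stage is open, we open the next one. Choose a unit functional $u$ with

$$\langle u,x_k-z\rangle=\|x_k-z\|.$$

Choose a unit functional $e$ that vanishes on $d$ and on $x_k-z$ and lies outside the span of $u$ and the existing normals. This is possible because $\mathscr B$ is infinite-dimensional. Choose $v$ annihilated by $u$ and the existing normals, with $\langle e,v\rangle=1$. Set $t=0$ and append the gate $\langle-e,\cdot-z\rangle$.

If $x_k$ is output while stage $i$ is open, call $\gamma\in(0,1]$ *admissible* if $R_k<\infty$ and some vector $d'$ satisfies

$$\begin{cases}
\langle a,d'\rangle\le0\quad\text{for every existing normal }a,\\
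\langle(t+\gamma)u-e,d'\rangle\le0,\\
\mathcal D_f(z+d',x_k)+R_k\|d'\|\le2^{-i}\gamma.
\end{cases}\tag{9}$$

If no number is admissible, do nothing. Otherwise choose an admissible $\gamma$ that is at least half the supremum of the admissible numbers, and a corresponding $d'$. Replace $(t,d,r)$ by $(t+\gamma,d',k)$, and append the gate $\langle tu-e,\cdot-z\rangle$ for the new $t$. If now $t\ge1$, close the stage.

Both operations preserve (7). By (2), (8) and (9), an update replaces $h$ by

$$\mathcal D_f(z,x_k)-\mathcal D_f(z+d',x_k)-R_k\|d'\|\ge h-2^{-i}\gamma.\tag{10}$$

**Step 3. Response to queries.** Suppose that a query arrives when there are $m-1$ gates. Apply Lemma 6 with $E=\operatorname{span}\{d,v\}$, and with $N$ consisting of $u$, $e$ and the existing normals. Objects not yet defined are omitted. Then replace $z$ by $z+w$.

Choose $\delta\le2^{-m}$ so small that $h$, if defined, changes by at most $2^{-m}$. This is possible by continuity of $f$. The new normal vanishes on $d$, so (7) is preserved.

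**Step 4. The limiting problem.** The successive positions of $z$ converge to a point $z_\infty$ at which all gates vanish. By Remark 1, we have constructed the run of the method on some $\varphi\in\Phi$. Hence $x_k\to p\in\mathcal S(\varphi)$.

Assume, for a contradiction, that $\liminf R_k=0$. Then Step 1 takes place. In each stage the increments $\gamma$ sum to less than $2$. By (10) and Step 3, at all later times

$$h\ge4-\sum_{i\ge1}2^{1-i}-\sum_{m\ge1}2^{-m}=1.$$

Let $z_k$ be the position of $z$ when $x_k$ is output. By (8), $\mathcal D_f(z_k,x_k)\ge1$ for all large $k$. Lemma 1 now gives

$$M:=\|p-z_\infty\|>0.$$

Consider a stage that opens at $x_k$ and later closes. Its last gate has normal $tu-e$ with $1\le t<2$. The moves of $z$ during the stage are annihilated by $u$ and $e$, so this gate has the value $t\|x_k-z_k\|$ at $x_k$. Since $p$ satisfies the gate,

$$\|x_k-z_k\|\le\langle tu-e,x_k-p\rangle\le3\|x_k-p\|.$$

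As $k\to\infty$, the left side tends to $M$ and the right side tends to $0$. Thus only finitely many stages close, and some stage $i$ stays open forever.

Let $u,e,v$ belong to that stage. For $\gamma\in(0,1]$ put

$$d'=p-z_\infty+\gamma Mv.$$

Every normal $a$ in the entire construction satisfies $\langle a,p-z_\infty\rangle\le0$, because $p\in\mathcal S(\varphi)$. It also satisfies $\langle a,v\rangle\le0$. Indeed, the normals older than the stage and those from its queries vanish on $v$, while $\langle tu-e,v\rangle=-1$. This proves the first line of (9).

The current functional $tu-e$ is always an existing normal. Therefore

$$\langle(t+\gamma)u-e,d'\rangle=\langle tu-e,p-z_\infty\rangle+\gamma\langle u,p-z_\infty\rangle-\gamma M\le0,$$

which is the second line of (9).

By Gâteaux differentiability at $p$, we can fix $\gamma$ so small that $\mathcal D_f(p+\gamma Mv,p)<2^{-i}\gamma$. Lemma 1 gives

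$$\mathcal D_f(z_k+d',x_k)\to\mathcal D_f(p+\gamma Mv,p).$$

Since $\liminf R_k=0$, the third line of (9) holds for infinitely many $k$. At each of these outputs, $t$ increases by at least $\gamma/2$. The stage therefore closes, which is a contradiction. □

The next result places no condition on the retraction radius.

**Theorem 2** *If $\mathscr B$ is not reflexive, then no method is weakly convergent.*

*Proof* Suppose that a weakly convergent method is given. Fix a nonzero $\sigma\in\mathscr B^*$. We maintain two points $p$ and $q$ that satisfy all existing gates, with $\sigma(p)=1$ and $\sigma(q)=0$. The construction proceeds in phases $i=1,2,\dots$.

**Step 1. Opening phase $i$.** Let $p^0,q^0$ be the current points, and define the affine map

$$\pi(x)=x-q^0-\sigma(x)(p^0-q^0).$$

The common kernel $Y$ of $\sigma$ and the existing normals has finite codimension, so it is not reflexive. Take $(y_n)$ and $(g_j)$ from Lemma 4, rescaled so that $\|y_n\|\le2^{-i}$. Extend each $g_j$ to $\mathscr B$ without increasing its norm.

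Let $g$ be a weak$^*$ cluster point of $(g_j)$, and put $b_j=g_j-g$ and $M=\sup_j\|b_j\|$. Since $g$ vanishes on every $y_n$,

$$\langle b_j,y_n\rangle=1\quad(j\le n),\qquad\inf_j\langle b_j,x\rangle\le0\quad(x\in\mathscr B).\tag{11}$$

Let $E$ be the closed span of $p^0-q^0$ and all the $y_{2n}$. The functionals $g_{2j-1}-g_{2j}$ vanish on every $y_{2n}$ and are biorthogonal to the vectors $y_{2n-1}$. Hence $E$ has infinite codimension.

**Step 2. Response to queries.** Apply Lemma 6 with this $E$, with $z=q$, and with $N$ consisting of $\sigma$ and the existing normals. Add the resulting vector to both $p$ and $q$. We choose these vectors so that their norms, over the whole phase, sum to at most $\min\{2^{-i},1/(4M)\}$. Let $W$ denote their current sum.

Throughout the phase we shall have $p-q\in E$. Thus the new gate vanishes at both new points, and the values of the older gates are unchanged.

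**Step 3. Response to outputs.** Suppose that the $j$th output of the phase satisfies $\sigma(x_k)>1/2$. Append the gate

$$x\mapsto\sigma(x)-\tfrac14-\langle b_j,\pi(x)\rangle,\tag{12}$$

and add $y_{2j}-y_{2j-2}$ to $p$, where $y_0=0$. We then have

$$p=p^0+W+y_{2j},\qquad q=q^0+W.$$

The displacement of $p$ belongs to $Y\cap E$. It therefore affects neither the gates older than the phase nor the query gates of the phase. By (11), each gate (12) with index $j'\le j$ has the value $-\frac14-\langle b_{j'},W\rangle\le0$ at both $p$ and $q$.

Suppose instead that an output satisfies $\sigma(x_k)\le1/2$. Let $p_i$ be the current point $p$. Choose $e_i\in\mathscr B^*$ outside the span of $\sigma$ and the existing normals, with $\|e_i\|\le2^{-i}$. Append the gate

$$x\mapsto1-\sigma(x)-\langle e_i,x-p_i\rangle.\tag{13}$$

It vanishes at $p$. To make $q$ satisfy it, move $q$ sufficiently far along a vector on which $e_i$ is positive and which is annihilated by $\sigma$ and all older normals. Then open phase $i+1$.

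We finish the proof in two cases.

**Case 1: There are infinitely many phases.** During phase $i$, the point $p$ stays within $2^{1-i}$ of its initial position. Hence $(p_i)$ converges, and its limit satisfies every gate. By Remark 1, the run belongs to some $\varphi\in\Phi$.

Letting $i\to\infty$ in (13), we see that $\sigma\ge1$ on $\mathcal S(\varphi)$. But $\sigma(x_k)\le1/2$ for infinitely many $k$. Thus $(x_k)$ does not converge weakly to a solution.

**Case 2: Some phase never ends.** In this phase $q$ converges, and its limit satisfies every gate. Again the run belongs to some $\varphi\in\Phi$, so it has infinitely many outputs. All outputs in the last phase satisfy $\sigma(x_k)>1/2$, and all the gates (12) are appended.

By (11), $\sigma\le1/4$ on $\mathcal S(\varphi)$. Once more, $(x_k)$ does not converge weakly to a solution. □

We now turn to sufficiency. Let $\mathscr F:\mathscr B\to\mathscr B^*$ be $L$-Lipschitz and pseudomonotone, meaning that $\langle\mathscr Fx,y-x\rangle\ge0$ implies $\langle\mathscr Fy,y-x\rangle\ge0$.

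**Algorithm 1**

**Initialization:** Choose $\varepsilon\in[0,\infty]$ and $x_0\in\mathscr B$. Set $u_0=x_0$ and $\mathcal C_0=\mathscr B$.

**Step 1.** Choose a unit vector $v_k$ with $\langle\mathscr Fx_k,v_k\rangle=\|\mathscr Fx_k\|$, and put

$$t_k=x_k-\frac{\|\mathscr Fx_k\|}{2L}\,v_k.$$

**Step 2.** Compute

$$\mathcal C_{k+1}=\{x\in\mathcal C_k:\langle\mathscr Ft_k,x-t_k\rangle\le0\},\qquad x_{k+1}=Proj^f_{\mathcal C_{k+1}}(u_k).$$

**Step 3.** If $\|\nabla f(x_{k+1})-\nabla f(u_k)\|>\varepsilon$, set $u_{k+1}=x_{k+1}$. Otherwise set $u_{k+1}=u_k$. Increase $k$ and return to Step 1.

**Theorem 3** *Let $\mathscr B$ be reflexive and let $f$ satisfy (C1). Suppose that $\mathscr F$ is pseudomonotone, is $L$-Lipschitz and has a zero. Algorithm 1 converges strongly to a zero of $\mathscr F$ in each of the following cases:*

1. *(C2) holds and $\varepsilon=\infty$;*
2. *(C3) holds and $0<\varepsilon<\infty$;*
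3. *(C3) holds, $\varepsilon=0$ and $\dim\mathscr B<\infty$.*

*As a method on $\Phi$, with $L=1$, it satisfies $R_k\le\varepsilon$ for all $k$.*

*Proof* Let $p$ be a zero of $\mathscr F$. Pseudomonotonicity gives $p\in\mathcal C_k$ for all $k$, so the algorithm is well defined. Lipschitz continuity and $x_{k+1}\in\mathcal C_{k+1}$ give

$$\frac{\|\mathscr Fx_k\|^2}{4L}\le\langle\mathscr Ft_k,x_k-t_k\rangle\le\langle\mathscr Ft_k,x_k-x_{k+1}\rangle.\tag{14}$$

Under (C3), Lemma 2 also gives

$$\mathcal D_f(p,u_{k+1})+\tfrac\beta2\|u_{k+1}-u_k\|^2\le\mathcal D_f(p,u_k).\tag{15}$$

Thus, under (C3), the anchors are bounded and $u_{k+1}-u_k\to0$. In case 2, uniform continuity of $\nabla f$ shows that the anchor changes only finitely often. In case 1 it never changes.

In these two cases, let $u$ be the final anchor, and let $\bar x$ minimize $\mathcal D_f(\cdot,u)$ over $\bigcap_k\mathcal C_k$. For large $k$ we have $\mathcal D_f(x_k,u)\le\mathcal D_f(\bar x,u)$, so $(x_k)$ is bounded. Every weak cluster point lies in $\bigcap_k\mathcal C_k$ and, by weak lower semicontinuity, equals $\bar x$. Hence $x_k\rightharpoonup\bar x$ and $f(x_k)\to f(\bar x)$. Condition (C2) gives $x_k\to\bar x$, and (14) gives $\mathscr F\bar x=0$.

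In case 3, $u_k=x_k$ for all $k$. By (14) and (15), the sequence is bounded and $\mathscr Fx_k\to0$. It therefore has a cluster point $p$ that is a zero. For this $p$, the nonincreasing sequence $\mathcal D_f(p,x_k)$ tends to zero, so $x_k\to p$.

Finally, the normal cones of the polyhedron $\mathcal C_{k+1}$ lie in the cone generated by $\mathscr Ft_0,\dots,\mathscr Ft_k$. Lemma 2 and induction give $\nabla f(x_n)\in\nabla f(u_k)-K_n$ for all $n\ge k$. Since $\|\nabla f(x_k)-\nabla f(u_k)\|\le\varepsilon$, we obtain $R_k\le\varepsilon$. □

**Corollary 1** *Let $\mathscr B$ be a real Banach space.*

1. *A strongly convergent method exists if and only if $\mathscr B$ is reflexive. The same is true for weakly convergent methods.*
2. *Suppose that $\mathscr B$ is reflexive and $f$ satisfies (C1) and (C3). Let $(r_k)$ be a nonincreasing sequence of nonnegative numbers. A strongly convergent method with $R_k(\varphi)\le r_k$ for all $k$ and $\varphi$ exists if and only if $\dim\mathscr B<\infty$ or $\inf_kr_k>0$.*

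*Proof* Half the square of the norm in Lemma 3 satisfies (C1) and (C2). The first assertion therefore follows from Theorems 2 and 3. The second follows from Theorems 1 and 3. □

The following consequence can be checked directly from the formula defining a method.

**Corollary 2** *Let $\mathscr B$ be infinite-dimensional, let $f$ satisfy (C1), and write $g_k=\nabla f(x_k)$. No method of either of the following types is strongly convergent.*

(a) *On every problem,*

$$g_{k+1}\in g_k+\theta_k(g_k-g_{k-1})-K_{k+1},\qquad g_{-1}=g_0,$$

*where the method may choose any $\theta_k\ge0$.*

(b) *The map $\nabla f$ is norm continuous and, on every problem,*

$$g_{k+1}\in\alpha_kg_*+(1-\alpha_k)\operatorname{conv}\{g_i:m_k\le i\le k\}-K_{k+1},\qquad k\ge1.$$

*Here $g_*\in\mathscr B^*$ and the summable sequence $(\alpha_k)\subset[0,1]$ are fixed in advance. The method chooses $m_k\le k$ before it outputs $x_{k+1}$, and $(m_k)$ is nondecreasing and tends to infinity on every problem.*

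*Proof* In case (a), induction gives $g_{k+1}-g_k\in-K_{k+1}$. Hence $R_k=0$, and Theorem 1 applies.

In case (b), fix $k\ge2$. By induction on $n\ge k$, every continuation of the run satisfies

$$g_n\in\omega_ng_*+(1-\omega_n)\operatorname{conv}\{g_i:m_{k-1}\le i\le k\}-K_n$$

for some $\omega_n\in[0,1]$ with $\omega_n\le\sum_{k\le i<n}\alpha_i$. Therefore

$$R_k\le\max_{m_{k-1}\le i\le k}\|g_i-g_k\|+\|g_*-g_k\|\sum_{i\ge k}\alpha_i.$$

If the method were strongly convergent, the right side would tend to zero on every problem. This contradicts Theorem 1. □

## 4 Examples

These phenomena are infinite-dimensional, so we illustrate them by applications instead of numerical experiments. Throughout this section the space is infinite-dimensional. A *rule* for the parameters is deterministic and may use the entire history, together with finitely many additional evaluations of $\varphi$ and $\nabla\varphi$ in each iteration.

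**Example 1** Let $\mathscr B$ be reflexive and let $f$ satisfy (C1) and (C3). When $\mathcal C=\mathscr B$, both projections in (WXL) disappear. With variable parameters, the iteration becomes

$$\nabla f(w_{i+1})=\alpha_i\nabla f(w_1)+(1-\alpha_i)\big[(1-\theta_i)\nabla f(w_i)+\theta_i\nabla f(w_{i-1})-\xi_i\mathscr Ft_i\big].$$

Fix any summable sequence $(\alpha_i)\subset[0,1]$, for instance $\alpha_i=0$. Corollary 2(b) applies with $m_i=i-1$. For every rule choosing $\tau_i\in\mathbb R$, $\xi_i\ge0$ and $\theta_i\in[0,1]$, there is therefore a problem in $\Phi$ on which $(w_i)$ does not converge strongly to a solution. Thus no tuning of the other parameters removes the need for $\sum\alpha_i=\infty$.

**Example 2** Let $\mathscr B$ be a Hilbert space and $f=\frac12\|\cdot\|^2$. The following methods satisfy $x_{k+1}-x_k\in-K_{k+1}$ whenever their step sizes are nonnegative:

- gradient methods with Armijo, Polyak, Barzilai–Borwein or other step-size rules;
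- extragradient methods with one or two step sizes and arbitrary nonnegative inertia, started with zero velocity;
- the heavy-ball method and Nesterov's accelerated gradient method, started with zero velocity;
- nonlinear conjugate gradient methods with nonnegative conjugacy parameters.

The Cesàro means of their iterates satisfy the same relation. By Corollary 2(a), each of these methods fails to converge strongly to a minimizer of some $\varphi\in\Phi$.

**Example 3** Let $\mathscr B$ be reflexive and let $f$ satisfy (C1) and (C2). For $x\in\mathscr B$ and $\lambda>0$, define the Bregman resolvent

$$Q(\varphi)=\operatorname*{argmin}_y\ \{\lambda\varphi(y)+\mathcal D_f(y,x)\}.$$

This point is the unique solution of $\lambda\nabla\varphi(y)+\nabla f(y)=\nabla f(x)$, which proves (Q1).

To check (Q2), suppose that $\nabla\varphi_n\to\nabla\varphi$ uniformly on bounded sets, and put $y_n=Q(\varphi_n)$. The inequality

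$$\mathcal D_f(y_n,x)\le\lambda\|\nabla\varphi_n(x)\|\,\|y_n-x\|$$

and strong coercivity show that $(y_n)$ is bounded. Since $\varphi_n-\varphi_n(x)\to\varphi-\varphi(x)$ uniformly on bounded sets, $(y_n)$ is a minimizing sequence for the problem defining $y=Q(\varphi)$. Hence $y_n\rightharpoonup y$. Both terms of the objective are weakly lower semicontinuous, so $f(y_n)\to f(y)$. Condition (C2) now gives $y_n\to y$.

Corollary 2(a) therefore applies to the exact Bregman proximal point method. Its failure to converge strongly, found by Güler in Hilbert space, occurs in every infinite-dimensional reflexive space, for every such $f$ and every rule choosing $\lambda_k>0$.

**Example 4** Suppose that $f$ satisfies (C1) and $\nabla f$ is norm continuous. Consider a Halpern-type gradient or extragradient method, with nonnegative step sizes, that replaces its anchor by the current iterate infinitely often on every problem. Corollary 2(b) applies, with the sequence $(\alpha_k)$ there equal to zero and with $m_k$ the time of the latest restart. Such a method is not strongly convergent, however long the intervals between restarts are. By contrast, in case 2 of Theorem 3, Algorithm 1 moves its anchor only finitely often on each problem.

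## 5 Conclusions

For deterministic black-box methods on the class $\Phi$, guaranteed strong convergence is possible exactly in reflexive spaces. In infinite dimensions it requires a retraction radius that stays bounded away from zero on some problem. Under (C1) and (C3), an arbitrarily small positive radius is enough. In particular, neither the two step sizes, nor the inertial term, nor the choice among such Bregman distances can take over the role of the anchor in (WXL).

The hard problem depends on the method, and we have not treated randomized methods or convergence rates. Methods that use unrestricted signed combinations of gradients are subject to Theorems 1 and 2, but need not fall under Corollary 2.
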